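# A Bayesian Stability Criterion Recovers the Number of Log-Concave Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koepke and Clarke proposed choosing the number of clusters by maximizing the probability that points keep their labels when point-to-center distances are randomly rescaled. They proved consistency for the maximizer of the population criterion over a fixed range. They connected that maximizer to the true number of clusters only as the noise vanishes, and conjectured that the connection holds at positive noise. We prove a strict and uniform form of this conjecture for separated mixtures of log-concave distributions in any dimension. Among all nontrivial clusterings, however many or small their clusters, the most stable one has exactly one center per component. The same holds for samples, with linearly many candidate clusters and a sample size free of the dimension. For the shifted exponential prior, the required separation is a sum of three terms, none of which can be reduced in order. We also prove strong consistency for the true number along $K$-means solutions, and a distribution-free uniform rate of convergence for the criterion.

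**Keywords:** clustering; stability; Bayesian; consistency; log-concavity

## 1. STABILITY AND THE NUMBER OF CLUSTERS

A clustering deserves little trust if small changes would rearrange it. This suggests choosing the number of clusters that gives the most stable result. To justify such a rule, one must show both that sample stability tracks population stability and that the latter peaks at the right number. The second step is usually the harder one.

One approach perturbs the data by resampling. Its limitation is well documented [2,3]: in large samples it mainly reflects whether the clustering objective has a unique optimum, and this can happen at a wrong number of clusters.

A second approach works with the distances. Perturbation resilience and center proximity [4,5] are used as assumptions that make clustering tractable for a given number of clusters. The relative margin [6] averages a ratio of distances to obtain a quality score.

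A third approach designs an algorithm specifically to count mixture components. Bhattacharyya, Kannan and Kumar [7] and Diakonikolas, Kane, Lee and Pittas [8] give polynomial-time methods under conditions that exclude tight subclusters, and they verify these conditions for classes of log-concave mixtures. They measure separation against the largest directional standard deviation, which in high dimensions is less demanding than our condition. Their methods rule out small clusters by a size constraint, and their results do not describe the maximizer of a stability score.

The criterion of Koepke and Clarke [1] belongs to the second approach. Let $A\subset\mathbb R^d$ be a finite set of at least two centers, and write $D_a(x)=\|x-a\|$ for the Euclidean distance. Each point is assigned to a nearest center, which divides the space into cells. Give the centers independent factors $\Lambda_a$ from a continuous prior $F$ on $(0,\infty)$, and set

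$$
s_A(x)=\max_{a\in A}\Pr\{\Lambda_aD_a(x)\le \Lambda_bD_b(x)\ \ \forall b\in A\},\qquad Q_\nu(A)=\int s_A\,d\nu. \tag{1}
$$

The maximum is attained at each nearest center, so no other assignment of points to these centers is more stable. Let $P_n$ be the empirical measure of an IID sample from $P$. As in ref. 1, we write $Q_n=Q_{P_n}$ and $Q_\infty=Q_P$.

Three theorems in ref. 1 support this criterion. The first shows $Q_n\to Q_\infty$ for a fixed number $K$ of centers, assuming that the centers converge. The second deduces that the best $K$ in a fixed range converges to the population maximizer, assumed unique. The third shows that the true clustering of a mixture is at least as stable as a fixed competitor in the limit of zero noise. The authors conjecture that this limit can be removed. We know of no later work that does so.

We strengthen all three theorems for Euclidean distance. First, Theorem 1 gives convergence uniformly over centers, for every $P$, at a dimension-free rate that is optimal up to logarithms under a mild condition on the prior. Second, for separated log-concave mixtures, Theorem 2 shows that the most stable $K$-means clustering has the true number of clusters, even when $K$ ranges up to $(1-\epsilon)n$. Third, our main result, Theorem 3, removes the clustering algorithm altogether: once a clustering is as stable as the truth, deleting its superfluous centers strictly increases its stability.

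Section 2 develops the geometry. Section 3 gives Theorems 1 and 2, and Section 4 gives Theorem 3. Section 5 shows that the conditions on the prior and the separation are needed, and Section 6 concludes.

## 2. GEOMETRY OF STABLE CLUSTERINGS

### 2.1. The Mixture and the Prior

Except in Theorem 1, we assume

$$
P=\sum_{j=1}^m\alpha_jP_j,\qquad m\ge2,\qquad \alpha_j\ge\alpha>0,\qquad \Delta\le\|\mu_i-\mu_j\|\le\kappa\Delta\quad(i\ne j). \tag{2}
$$

Each $P_j$ is log-concave, is not a point mass, and has mean $\mu_j$. The components may have different shapes. Write

$$
M=\{\mu_1,\dots,\mu_m\},\quad Y_j(x)=\|x-\mu_j\|,\quad \sigma_j^2=\int Y_j^2\,dP_j,\quad \sigma=\max_j\sigma_j .
$$

Fix $\epsilon\in(0,1)$. The letters $c,C$ denote positive constants that never depend on $d$, $n$ or the mixture.

The prior enters through $h(r)=\Pr(\Lambda_2<r\Lambda_1)$, which decreases to zero as $r\downarrow0$. In Sections 2.2, 2.3, 3.2 and 4 we assume

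$$
h(r)>0\quad\text{for every } r>0. \tag{3}
$$

The prior recommended in ref. 1 is the shifted exponential, with density $\theta e^{-\theta(\lambda-1)}$ on $[1,\infty)$. When we use it, constants may depend on $\theta$. For $0<r\le1$ it satisfies

$$
e^{-C/r}\le h(r)=\frac{r}{1+r}e^{-\theta(1/r-1)}\le e^{\theta-\theta/r}. \tag{4}
$$

Our main tool is the dilation inequality of Lovász and Simonovits [9]; see also ref. 10. For a log-concave random vector $X$, any point $z$, any $t>0$ and any $y\ge1$,

$$
\Pr(\|X-z\|>yt)\le \Pr(\|X-z\|>t)^{(y+1)/2}. \tag{5}
$$

Each $P_j$ has a density on the affine hull of its support, so spheres are null sets. Put $G_j(t)=P_j(Y_j>t)$. Since $G_j(2\sigma_j)\le1/4$, Eq. (5) gives

$$
G_j(t)\le e^{-t/(3\sigma_j)}\qquad(t\ge2\sigma_j). \tag{6}
$$

We treat the population and the sample together by writing $\nu=\sum_jw_j\nu_j$. For $\nu=P$, take $w_j=\alpha_j$ and $\nu_j=P_j$. For $\nu=P_n$, let $\nu_j$ be the empirical measure of the $N_j$ observations drawn from $P_j$, and take $w_j=N_j/n$.

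### 2.2. Cores

For $a\in A$, let $r_a$ be half the distance from $a$ to the nearest other center. The open balls $B(a,r_a)$ are disjoint and lie in their respective cells. Given $T\ge3$, the *core* of $a$ is the closed ball about $a$ of radius $r_a/T$. The rest of $B(a,r_a)$ is its *collar*. Let $O_A$ be the set of points in no core; it contains all the collars.

If $x\in O_A$ has nearest center $a$, then some other center is within $D_a(x)+2r_a\le3TD_a(x)$ of $x$. Hence

$$
1-s_A(x)\ge h(1/(3T))\qquad(x\in O_A). \tag{7}
$$

A stable clustering therefore has nearly empty collars. Property (R4) below says that it cannot then divide a component into small pieces, except by isolating almost every observation.

**PROPOSITION 1:** Let $T\ge2^{12}/\epsilon$. The following properties hold for all $j$ when $\nu=P$. When $\nu=P_n$, they hold with probability at least $1-C_\epsilon m(\alpha n)^{-2}$, where $C_\epsilon$ depends only on $\epsilon$.

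- **(R1)** $w_j\ge(1-\epsilon/2)\alpha$, and $\nu_j(Y_j>t)\le3G_j(t)^{1/3}$ for all $t>0$. In particular, $\nu_j(Y_j>t)\le3e^{-t/(9\sigma_j)}$.
- **(R2)** For all $t>0$, if $\nu_j(Y_j>32t)>0$, then $\nu_j(Y_j>t)\ge G_j(t)/2$.
- **(R3)** Every closed ball of radius $c_0\sigma_j$ has $\nu_j$-mass at most $1/5$, where $c_0$ is an absolute constant.
- **(R4)** For every $A$ with $\nu_j(O_A)\le\epsilon/8$, either some core has $\nu_j$-mass above $1/4$, or $\nu=P_n$ and at least $(1-\epsilon/2)N_j$ cores contain observations from $P_j$.

**Proof:** We prove (R4) for $\nu=P$ here. Let $p_a$ be the $P_j$-mass of the core of $a$, and let $u=P_j(O_A)$. By Eq. (5), the collar of $a$ has mass at least $(1-p_a)-(1-p_a)^2$. If every $p_a\le1/4$, then

$$
u\ge\sum_ap_a(1-p_a)\ge\tfrac34(1-u),
$$

which contradicts $u\le1/8$. The remaining assertions are proved in Appendix B. ■

### 2.3. Anchors

Call $a\in A$ an *anchor* of component $j$ if its core has $\nu_j$-mass above $1/4$. Take

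$$
T\ge C_1\{\kappa+\log(1/\alpha)+1/\epsilon\}, \tag{8}
$$

and define

$$
\gamma=\frac{1+28/c_0}{T},\qquad \zeta=3e^{-1/(18\gamma)},\qquad \eta=\frac{\alpha\epsilon}{16}\,h\Big(\frac1{3T}\Big).
$$

We choose the absolute constant $C_1\ge2^{12}$ so large that $\gamma\le10^{-4}/\kappa$ and $\zeta\le c_1\alpha^2$. Here $c_1<1/4$ is a small absolute constant, fixed in the proof of Theorem 2.

**PROPOSITION 2:** Suppose $\nu$ satisfies (R1)–(R4).

(a) If $Q_\nu(A)\ge1-\eta$, then $\nu_j(O_A)\le\epsilon/8$ for every $j$.

(b) If $a_j$ is an anchor of component $j$, then $\sigma_j+\|a_j-\mu_j\|\le\gamma r_{a_j}$, and the cell of $a_j$ has $\nu_j$-mass at least $1-\zeta$.

(c) Suppose every component $j$ has an anchor $a_j$. Then either all the $a_j$ coincide, or they are distinct and $\sigma_j+\|a_j-\mu_j\|\le10^{-4}\Delta$ for every $j$.

(d) If $\Delta/\sigma$ is large enough in terms of $F,\alpha,\epsilon,T$, then every set $A=\{a_1,\dots,a_m\}$ with $\|a_j-\mu_j\|\le\sqrt{\sigma\Delta}$ has $Q_\nu(A)\ge1-\eta$. For the shifted exponential prior, $\Delta/\sigma\ge CT^2$ suffices.

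**Proof:** Part (a) follows from Eq. (7) and $w_j\ge\alpha/2$.

For (b), (R3) gives $r_{a_j}/T\ge c_0\sigma_j$. By (R1), $\nu_j(Y_j>27\sigma_j)\le3e^{-3}<1/4$, so the core contains a point within $27\sigma_j$ of $\mu_j$. Thus

$$
\sigma_j+\|a_j-\mu_j\|\le28\sigma_j+r_{a_j}/T\le\gamma r_{a_j}.
$$

Points with $Y_j\le r_{a_j}/2$ therefore lie in the cell of $a_j$. By (R1), the other points have $\nu_j$-mass at most $\zeta$.

For (c), suppose $a_j\ne a_l$. Both $r_{a_j}$ and $r_{a_l}$ are at most $\|a_j-a_l\|/2$. So (b) gives $\|a_j-a_l\|\le\kappa\Delta+\gamma\|a_j-a_l\|$, and hence $r_{a_j}\le\kappa\Delta$. Unless all anchors coincide, this applies to every $j$. Part (b) then gives the stated bound, which forces the anchors to be distinct.

For (d), assume $\Delta/\sigma\ge16$ and put $t=\sqrt{\sigma\Delta}$. A point with $Y_j\le t$ is within $2t$ of $a_j$ and at least $\Delta/2$ from every other center. A union bound and (R1) give

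$$
1-Q_\nu(A)\le m\,h\big(4\sqrt{\sigma/\Delta}\big)+3e^{-\sqrt{\Delta/\sigma}/9}.
$$

Since $m\le1/\alpha$, this is at most $\eta$ for large $\Delta/\sigma$. For the shifted exponential prior, use Eq. (4) together with $\log(m/\eta)\le CT$. ■

## 3. THEORY FOR THE EMPIRICAL CRITERION

### 3.1. Uniform Convergence of $Q_n$ to $Q_\infty$

In this subsection $P$ is arbitrary. Let

$$
\mathcal E_n(K)=\sup_{2\le|A|\le K}|Q_n(A)-Q_\infty(A)|,\qquad \omega(t)=\sup_y\Pr(y\le\log\Lambda\le y+t).
$$

Continuity of $F$ implies that $\omega(t)\to0$ as $t\to0$.

**THEOREM 1:** There is an absolute constant $C$ such that, for every $d$, every $P$ on $\mathbb R^d$, all $2\le K\le n$ and all $0<\delta\le1/8$,

$$
E\,\mathcal E_n(K)\le C\Big\{\omega(8\delta)+\delta+\frac1\delta\sqrt{\frac{K\log n}{n}}\Big\}.
$$

Consequently, $\mathcal E_n(K_n)\to0$ almost surely whenever $K_n=o(n/\log n)$. If $\log\Lambda$ has a density bounded by $B_F$, then

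$$
E\,\mathcal E_n(K)\le C(1+B_F)\sqrt{K\log^3n/n}. \tag{9}
$$

**Remark:** The centers need not converge, and $P$ need not have moments. For the shifted exponential prior, one can take $B_F=1+\theta$.

The order $\sqrt{K/n}$ cannot be improved. Let $P$ be uniform on $\lfloor K/2\rfloor$ pairs $\{x,y\}$, and let the pairs move far apart. Centers at $x$ and $2y-x$ give stability $1$ at $x$ and, in the limit, $1/2$ at $y$. Orienting each pair according to the sample makes $Q_n-Q_\infty$ tend to $\frac14\sum|P_n(x)-P_n(y)|$. The mean of this sum has order $\sqrt{K/n}$.

**Proof:** We move each center onto one of finitely many rays while nearly preserving its distances to the data, and then apply chaining. Appendix A contains the argument. ■

### 3.2. Choosing the True $K$ Consistently

Let $W_\nu(A)=\int\min_{a\in A}\|x-a\|^2\,d\nu$. Among sets of $K$ centers, let $A_K$ be any minimizer of $W_P$ and $\hat A_K$ any minimizer of $W_{P_n}$.

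**THEOREM 2:** Assume Eqs. (2) and (3). There is a finite $S=S(F,\alpha,\kappa,\epsilon)$ such that $\Delta/\sigma\ge S$ implies the following.

(i) $K=m$ is the unique maximizer of $Q_\infty(A_K)$ over all $K\ge2$.

(ii) Almost surely, for all large $n$, $K=m$ is the unique maximizer of $Q_n(\hat A_K)$ over $2\le K\le(1-\epsilon)n$.

For the shifted exponential prior, one can take $S=C_{\theta,\epsilon}(\kappa^2+\alpha^{-1/2})$.

**Remark:** The range in (ii) cannot be extended to $(1-o(1))n$. At least $2K-n$ cells of $\hat A_K$ contain a single observation, so $Q_n(\hat A_K)\ge2K/n-1$. On the other hand, Step 1 below, with (R1) and (R3), gives

$$
1-Q_n(\hat A_m)\ge(\alpha/4)\,h\big(c_0\sigma_1/(2\kappa\Delta)\big)>0
$$

for all large $n$.

**Proof:** Let $\nu$ be $P$ or $P_n$. By Proposition 1 and the Borel–Cantelli lemma, we may assume (R1)–(R4). We may also assume that, for an absolute constant $L$,

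$$
\int Y_j^2\,d\nu_j\le2\sigma^2,\qquad \int f^4d\nu_j\le L\Big(\int f^2d\nu_j\Big)^2\quad\text{for all affine } f. \tag{10}
$$

For $P_j$, the second inequality follows by applying Eq. (5) to $f(X)$. After $L$ is doubled, both inequalities pass to large samples by the strong law. Here we use that the affine functions on the support of $P_j$ form a finite-dimensional space.

We show that a $K$-means minimizer has stability at least $1-\eta$ if and only if $K=m$.

*Step 1: The case $K=m$.* A minimizer $A$ has $W_\nu(A)\le W_\nu(M)\le2\sigma^2$. The triangle inequality in $L^2(\nu_j)$ gives

$$
\operatorname{dist}(\mu_j,A)\le\sqrt{2\sigma^2/w_j}+\sqrt2\,\sigma\le4\sigma/\sqrt\alpha\le\Delta/10.
$$

Label the centers so that $\|a_j-\mu_j\|\le\Delta/10$. If $x$ is in the cell of $a_l$ and $l\ne i$, then $Y_i(x)>\Delta/3$ and $\|x-a_l\|\le\|x-a_i\|\le2Y_i(x)$.

Let $\bar x_j$ be the mean of $\nu_j$. Since $a_j$ is the $\nu$-mean of its cell,

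$$
w_j\|\bar x_j-a_j\|\le\sum_iw_i\int_{Y_i>\Delta/3}2Y_i\,d\nu_i\le5\sigma e^{-\Delta/(54\sigma)}\le\alpha\sigma/2.
$$

The middle inequality uses Cauchy–Schwarz and (R1). Hence $\|a_j-\mu_j\|\le3\sigma\le\sqrt{\sigma\Delta}$, and Proposition 2(d) applies.

For the converse, let $A$ be a $K$-means minimizer with $Q_\nu(A)\ge1-\eta$.

*Step 2: Every component has an anchor.* For $\nu=P$, this follows from Proposition 2(a) and (R4). For $\nu=P_n$, suppose some component has no anchor. Then (R4) gives $K\ge\alpha n/4$.

Almost surely, the optimal cost tends to zero uniformly over such $K$. Indeed, there are fixed finite sets with arbitrarily small population cost, and the strong law applies to them. But an anchor of component $i$ would, by (R3), force

$$
W_\nu(A)\ge(\alpha/2)(1/4-1/5)c_0^2\sigma_i^2.
$$

So for large $n$ no component has an anchor, and each component $j$ occupies at least $(1-\epsilon/2)N_j$ cores.

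Discard the observations that are at distance at least $\Delta/4$ from their component mean or from $A$. There are at most $64n\sigma^2/\Delta^2<\epsilon n/2$ of them. Remaining observations from different components cannot share a cell. Thus $K>(1-\epsilon)n$, a contradiction.

*Step 3: Every center is an anchor.* We use a single swap, as in local search [11]. Let $a_1,\dots,a_m$ be the anchors, and suppose $b\in A$ is none of them. Set

$$
\tau^2=\max_j\max_{\|u\|=1}\int\langle x-a_j,u\rangle^2\,d\nu_j>0.
$$

If $u_j$ is the unit vector along $b-a_j$, then

$$
\|x-a_j\|^2-\|x-b\|^2\le\langle x-a_j,u_j\rangle^2.
$$

The cell of $b$ has $\nu_j$-mass at most $\zeta$ for each $j$. By Cauchy–Schwarz and Eq. (10), deleting $b$ raises the cost by at most $\sqrt{L\zeta}\,\tau^2$.

Now take $j$ and $u$ attaining $\tau$. After replacing $u$ by $-u$ if necessary, the Paley–Zygmund inequality gives

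$$
\nu_j(\langle x-a_j,u\rangle\ge\tau/2)\ge1/(4L).
$$

All but $\zeta$ of this mass lies in the cell of $a_j$. A new center at $a_j+\tau u/2$ saves at least $\tau^2/4$ at each such point. The swap therefore changes the cost by at most

$$
\tau^2\Big\{\sqrt{L\zeta}-\frac\alpha8\Big(\frac1{4L}-\zeta\Big)\Big\}.
$$

Since $\zeta\le c_1\alpha^2$, this is negative when $c_1$ is small enough, contradicting optimality.

As $K\ge2$, the anchors do not all coincide, and Proposition 2(c) gives $K=m$.

Finally, take equality in Eq. (8). Beyond Proposition 2(d), we used only $\Delta/\sigma\ge C_\epsilon\alpha^{-1/2}$. This gives the stated values of $S$, since $\log^2(1/\alpha)\le C\alpha^{-1/2}$. ■

## 4. THE MOST STABLE CLUSTERING OF A MIXTURE

We now let all sets of centers compete. One degeneracy must be excluded, because $Q_\nu(\{\mu_1,b\})\to1$ as $\|b\|\to\infty$. Call $A$ *nontrivial* for $\nu$ if no cell has mass above $1-\alpha/4$. This places no lower bound on the mass of any individual cell.

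**THEOREM 3:** Assume Eqs. (2) and (3). There is a finite $S=S(F,\alpha,\kappa,\epsilon)$ such that $\Delta/\sigma\ge S$ implies the following.

(i) Let $\nu=P$. Every nontrivial $A$ with $Q_\nu(A)\ge Q_\nu(M)$ contains a set $A_0=\{a_1,\dots,a_m\}$ with $\|a_j-\mu_j\|\le\Delta/10$. The cells of the other centers have total mass below $\alpha/4$, and

$$
Q_\nu(A)<Q_\nu(A_0)\quad\text{unless } A=A_0. \tag{11}
$$

(ii) With probability at least $1-C_\epsilon m(\alpha n)^{-2}$, the same holds for $\nu=P_n$, simultaneously for all $A$ with $|A|\le(1-\epsilon)\alpha n$.

For the shifted exponential prior, it suffices that

$$
\Delta/\sigma\ge C_{\theta,\epsilon}\{m+\kappa^2+\log^2(1/\alpha)\}. \tag{12}
$$

**Remark:** The conjecture displayed in ref. 1 allows different noise levels on the two sides of the inequality. In that form it fails, since one can fix the noise on the left and send it to zero on the right. Theorem 3 compares clusterings of the same distribution, with one noise threshold for all competitors.

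**Proof:** Assume (R1)–(R4). We fix $T$ below, and then take $\Delta/\sigma$ large enough for Proposition 2(d). Thus $Q_\nu(A)\ge Q_\nu(M)\ge1-\eta$.

The second alternative in (R4) would give $|A|\ge(1-\epsilon/2)^2\alpha n>(1-\epsilon)\alpha n$. Hence every component has an anchor $a_j$. If all anchors coincided, one cell would have mass at least $1-\zeta>1-\alpha/4$. So they are distinct, and Proposition 2 gives every assertion except Eq. (11).

Suppose $A\ne A_0$, and put $g=s_{A_0}-s_A\ge-1$. We show that $\int g\,d\nu_j>0$ for each $j$. Fix $j$, let $b$ be a member of $A\setminus A_0$ nearest to $a_j$, and put $R=\|b-a_j\|$. Since $R\ge2r_{a_j}$, Proposition 2 gives

$$
R/\sigma_j\ge2/\gamma,\qquad \sigma_j+\|a_j-\mu_j\|\le10^{-4}\min(R,\Delta). \tag{13}
$$

*Step 1: Extra centers can help only distant points.* If $Y_j(x)\le R/4$, then $\|x-a_j\|<R/2$. So a center $a$ nearest to $x$ belongs to $A_0$. Using the same factors for $A$ and $A_0$, we obtain

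$$
g(x)\ge\Pr\{\Lambda_bD_b<\Lambda_aD_a\le\Lambda_{a'}D_{a'}\ \ \forall a'\in A_0\}\ge\frac1m\,h(D_a/D_b)^m. \tag{14}
$$

For the last inequality, restrict to the event that $\Lambda_a$ is the smallest of the $m$ anchor factors and $\Lambda_b<r\Lambda_a$, where $r=D_a/D_b$. By symmetry, this event has probability $m^{-1}\Pr(\Lambda_b<r\min_{a'\in A_0}\Lambda_{a'})$. Now condition on $\Lambda_b$ and apply Jensen's inequality.

The bound in Eq. (14) is positive for $x\notin A_0$, and $\nu_j(A_0)\le1/5+\zeta<1$. This settles the case $\nu_j(Y_j>R/4)=0$. From now on, assume $\nu_j(Y_j>R/4)>0$. Then $p=G_j(R/4)$ is positive by (R1).

*Step 2: Extra centers harm a much heavier shell.* Define

$$
t=\begin{cases}\Delta/128,&\Delta<R\le2^{10}\kappa\Delta,\\ R/128,&\text{otherwise},\end{cases}\qquad V=\{t<Y_j\le11t\},\qquad q=G_j(t).
$$

Then $32t\le R/4$. Eq. (13) gives $\sigma_j+\|a_j-\mu_j\|\le t/50$, so $q\le1/12$ by Eq. (6). Eq. (5) gives $G_j(11t)\le q^6$ and $p\le q^{16}$. By (R1) and (R2),

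$$
\nu_j(V)\ge q/2-3q^2\ge p^{1/16}/4,\qquad \nu_j(Y_j>R/4)\le3p^{1/3}.
$$

With $\ell=\inf_Vg$, it follows that

$$
\int g\,d\nu_j\ge\ell p^{1/16}/4-3p^{1/3}.
$$

This is positive if $\ell>12p^{1/4}$. By Eq. (6), it suffices to prove

$$
\ell>12\,e^{-R/(48\sigma_j)}. \tag{15}
$$

*Step 3: The harm at each point of the shell.* Let $x\in V$. Then $D_b(x)\le R+12t\le2R$. We claim that every anchor is at least $t/2$ from $x$.

If $R\le2^{10}\kappa\Delta$, then $t\le\Delta/128$. In this case $\|x-a_j\|\ge t-t/50$, and the other anchors are at least $0.9\Delta$ from $x$. If $R>2^{10}\kappa\Delta$, then all anchors lie within $2\kappa\Delta\le t/4$ of $\mu_j$. The claim holds in both cases, and Eq. (14) gives

$$
\ell\ge m^{-1}h\big(t/(4R)\big)^m\ge\alpha\,h(2^{-19}/\kappa)^{1/\alpha}. \tag{16}
$$

The last quantity is positive and does not depend on $T$. Since $R/\sigma_j\ge2/\gamma$, Eq. (15) holds once $T$ is large enough in terms of $F,\alpha,\kappa$. This proves (i) and (ii).

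*Step 4: The shifted exponential prior.* Suppose first that $R>\Delta/8$. Then $4R/t\le2^{12}R/\Delta$, so Eq. (4) and the first inequality in Eq. (16) give $\ell\ge e^{-CmR/\Delta}$. Hence Eq. (15) holds when $\Delta/\sigma\ge C'm$.

Suppose next that $R\le\Delta/8$. On $V$, the nearest center is $a=a_j$, and $1\le D_b/D_a\le2^9$. The other anchors are at distance at least $0.9\Delta\ge3D_b$. All factors are at least one, so the event in Eq. (14) occurs whenever $\Lambda_b\le2$ and $2D_b<\Lambda_aD_a\le3D_b$. Therefore

$$
\ell\ge(1-e^{-\theta})^2e^{-2^{10}\theta}.
$$

So Eq. (15) holds with equality in Eq. (8), provided $C_1$ is enlarged in terms of $\theta$ alone. The two requirements $\Delta/\sigma\ge C'm$ and $\Delta/\sigma\ge CT^2$ both follow from Eq. (12). ■

**COROLLARY 1:** Assume the conditions of Theorem 3.

(a) $Q_\infty(M)>Q_\infty(A)$ whenever $|A|\ne m$ and every cell of $A$ has mass at least $\alpha/4$.

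(b) $Q_\infty$ attains its maximum over all nontrivial finite sets, and every maximizer has exactly $m$ centers, one within $\Delta/10$ of each mean.

(c) If $m\le(1-\epsilon)\alpha n$, then, with the probability in Theorem 3(ii), statement (b) holds for $Q_n$ over nontrivial sets of at most $(1-\epsilon)\alpha n$ centers.

**Proof:** Part (a) is immediate from Theorem 3. For (b) and (c), consider the compact set of $m$-tuples with $\|a_j-\mu_j\|\le\Delta/10$. Each is nontrivial by (R1), because the cell of $a_j$ contains $\{Y_j\le\Delta/3\}$. The function $Q_\nu$ is continuous on this set, so it attains a maximum there, which is at least $Q_\nu(M)$. By Theorem 3, every other competitor is strictly less stable. ■

## 5. PRIOR SELECTION AND SEPARATION

Condition (3) cannot be dropped. Suppose $h(r)=0$ for some $r>0$, and take three narrow uniform components at $0,1,\kappa$ with equal weights. For large $\kappa$, the optimal two-means set $\{1/2,\kappa\}$ has stability exactly one, however narrow the components are.

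Nor can $\sigma$ be replaced by the largest directional standard deviation. Take $m\ge3$ spherical normal components with fixed means and fixed variance per coordinate, and let $d\to\infty$. For $m$ centers near the means, all distance ratios tend to one, so the stability tends to $1/m$. Any two centers have stability at least $1/2$.

Finally, each term in Eq. (12) has the right order.

**PROPOSITION 3:** For the shifted exponential prior, there is a $c=c(\theta)>0$ such that the conclusion of Theorem 3(i) fails for some mixtures of each of the following kinds.

(a) $m=3$, $\alpha=1/3$, $\kappa$ is arbitrarily large, and $\Delta/\sigma\ge c\kappa^2$.

(b) $m=3$, $\kappa$ is fixed, $\alpha$ is arbitrarily small, and $\Delta/\sigma\ge c\log^2(1/\alpha)$.

(c) $\kappa=1$, $\alpha=1/m$, $m$ is arbitrarily large, and $\Delta/\sigma\ge cm$.

**Remark:** In (a) and (b), two centers beat every set of three centers near the means. In (c), adding a spurious center to the true means raises the stability, contrary to Eq. (11). We do not determine the size of the global maximizer in that example.

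**Proof:** The examples use components with exponentially decaying densities. They are constructed in Appendix C. ■

## 6. CONCLUSIONS

For separated log-concave mixtures, the criterion of Koepke and Clarke identifies the true number of clusters at a fixed noise level, in every dimension and with no penalty on $K$. The dilation inequality accounts for both parts of this behavior. It prevents a component from being divided stably, and it makes the harm done by an extra center outweigh the benefit.

Our results concern Euclidean distance, a fixed prior and $m\ge2$, and we have not optimized the constants. They describe exact optimizers and do not address the cost of computing them. The baseline-calibrated statistic with a data-tuned prior, used in the experiments of ref. 1, is a different estimator and is not covered.

## APPENDIX A. PROOF OF THEOREM 1

Measuring a center from its nearest data point is a device from terminal embeddings [12]. Such embeddings are combined with chaining for clustering costs in ref. 13.

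Fix $x_1,\dots,x_n$. For a center $a$, let $z$ be a nearest data point. Write $a=z+\rho u$ and $x_i=z+t_iv_i$, with $\rho,t_i\ge0$ and unit vectors $u,v_i$. Then $\rho\le\|x_i-a\|$, $t_i\le2\|x_i-a\|$, and

$$
\|x_i-a\|^2=t_i^2-2\rho t_i\langle v_i,u\rangle+\rho^2.
$$

The dual Sudakov inequality [14] states that, in any seminorm $|\cdot|$, the Euclidean unit sphere has a $\delta$-net of log-cardinality at most $C\delta^{-2}(E|\xi|)^2$, where $\xi$ is standard normal. For $|u|=\max_i|\langle v_i,u\rangle|$, this is at most $C\delta^{-2}\log n$. Fix such a net for each data point $z$.

Replacing $u$ by its net point changes each $\|x_i-a\|^2$ by at most $4\delta\|x_i-a\|^2$. So each distance is multiplied by a factor in $[e^{-4\delta},e^{4\delta}]$. Do this for every center, keeping any resulting duplicates as separate centers. Conditioning on all factors except $\Lambda_a$ shows that each probability in Eq. (1) changes by at most $\omega(8\delta)$. The same therefore holds for $s_A(x_i)$. Each center now lies on one of at most $n\exp(C\delta^{-2}\log n)$ rays.

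Fix a list of $k\le K$ rays, so that only the radii $\rho_1,\dots,\rho_k$ vary. Consider the set of pairs $(x,\lambda)$ for which the first nearest center also minimizes the perturbed distance. It is defined by a Boolean combination of $O(K^2)$ inequalities that are quadratic in the radii. A class defined by $s$ polynomial inequalities of bounded degree in $k$ parameters has VC dimension $O(k\log(2s))$ [15]. Here this is $O(K\log K)$.

A class of VC dimension $v$ has a $\delta$-net of log-cardinality $O(v\log(1/\delta))$ in $L^2$ of any probability measure [16]. Apply this with the measure $P_n\times F^k$. Integrating out $\lambda$ does not increase $L^2$ distances. Taking the union over lists of rays, we obtain the covering bound

$$
\log\mathcal N\big(\omega(8\delta)+\delta,\ \{s_A:|A|\le K\},\ L^2(P_n)\big)\le CK\delta^{-2}\log n.
$$

Symmetrization and the maximal inequality for a finite class give the first assertion. Changing one observation changes $\mathcal E_n(K)$ by at most $1/n$. McDiarmid's inequality and the Borel–Cantelli lemma then give almost sure convergence.

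If $\omega(t)\le B_Ft$, the entropy at radius $y\le1$ is at most $C(1+B_F)^2Ky^{-2}\log n$. Dudley's entropy integral, truncated below at $n^{-1/2}$, gives Eq. (9). ■

## APPENDIX B. PROOF OF PROPOSITION 1

For $\nu=P$, (R1) and (R2) are immediate, using Eq. (6). For (R3), let $X,X'$ be independent draws from $P_j$. Their difference is log-concave. If $t$ is the $1/30$ quantile of $\|X-X'\|$, integrating Eq. (5) gives $2\sigma_j^2\le Ct^2$. So, for an absolute $c_0$,

$$
\Pr(\|X-X'\|\le2c_0\sigma_j)\le1/30. \tag{17}
$$

A ball of radius $c_0\sigma_j$ therefore has mass at most $30^{-1/2}<1/5$.

Now let $\nu=P_n$. The bound on $w_j$ fails with probability at most $e^{-\epsilon^2\alpha n/8}$. Condition on the component labels, fix $j$, and call the observations from $P_j$ simply $X_1,\dots,X_N$. It suffices to bound each remaining failure probability by $C_\epsilon N^{-2}$, and we may assume $N$ is large.

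*(R1).* The variables $U_i=G_j(Y_j(X_i))$ are independent and uniform. Their order statistics satisfy

$$
\sum_{k=1}^N\Pr\Big\{U_{(k)}<\Big(\frac k{3N}\Big)^3\Big\}\le\sum_{k=1}^N\Big(\frac{ek^2}{27N^2}\Big)^k\le\frac1{N^2}\sum_{k\ge1}k^2\Big(\frac e{27}\Big)^k\le\frac1{N^2}.
$$

Outside these events, if $k\ge1$ observations have $Y_j>t$, then $(k/(3N))^3\le U_{(k)}\le G_j(t)$. This is (R1).

*(R2).* If $\nu_j(Y_j>32t)>0$, then (R1) and Eq. (5) give

$$
G_j(t)^{16}\ge G_j(32t)\ge(3N)^{-3}\ge N^{-4}.
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_t|\nu_j(Y_j>t)-G_j(t)|\le N^{-1/4}/2$ except with probability at most $2e^{-\sqrt N/2}$. Together these give (R2).

*(R3).* By Eq. (17), the statistic $(\nu_j\times\nu_j)(\|x-x'\|\le2c_0\sigma_j)$ has mean at most $1/30+1/N$. One observation changes it by at most $2/N$. By McDiarmid's inequality, it is at most $1/25$ except with probability at most $e^{-cN}$.

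*(R4).* Let $R_{i,k}$ be the distance from $X_i$ to its $k$th nearest neighbor, and write $k'=\lfloor3(k+1)/2\rfloor$. Call $i$ *exceptional* if

$$
R_{i,k'}\ge\tfrac12(T-1)R_{i,k}\quad\text{for some } k \text{ with } 2\le k+1<N/2. \tag{18}
$$

For such $k$ we have $k'\le\min(3k,3N/4)$. We first show that exceptional indices are rare.

Condition on $X_i$, and let $H(r)=-\log P_j(\|x-X_i\|>r)$. The variables $H(\|X_l-X_i\|)$, $l\ne i$, are independent standard exponentials. By Rényi's representation, their order statistics have the joint law of

$$
E_{(k)}=\sum_{l\le k}\frac{\xi_l}{N-l},
$$

where $\xi_1,\xi_2,\dots$ are independent standard exponentials. With $\Gamma_k=\xi_1+\dots+\xi_k$, we have $E_{(k)}\ge\Gamma_k/N$ and $E_{(k')}\le4\Gamma_{3k}/N$.

By Eq. (5), the inequality in Eq. (18) implies $E_{(k')}\ge(T/4)E_{(k)}$, and hence $\Gamma_k/\Gamma_{3k}\le16/T$. This ratio is distributed as the $k$th smallest of $3k-1$ independent uniforms. Therefore

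$$
\Pr(i\text{ is exceptional})\le\sum_{k\ge1}\binom{3k-1}{k}\Big(\frac{16}T\Big)^k\le\sum_{k\ge1}\Big(\frac{128}T\Big)^k\le\frac\epsilon{16}. \tag{19}
$$

For a set $A$, let $n_a$ count the observations in the core of $a$, and let $o_A$ count those in $O_A$. Define

$$
f(k)=\max\{0,\min(k-1,\,N/2-k)\},\qquad Z=\sup_A\Big\{\sum_{a\in A}f(n_a)-2o_A\Big\}.
$$

The supremum is over all finite $A$. It is universally measurable, since its strict upper level sets are countable unions of projections of Borel sets.

Only cores with $2\le n_a<N/2$ contribute to the sum, and each contributes at most $n_a$. Those whose collars hold more than $n_a/2$ observations contribute at most $2o_A$ in total. For any other contributing core, put $k=n_a-1$. The ball $B(a,r_a)$ holds at most $k'$ observations, so each $X_i$ in the core satisfies

$$
R_{i,k}\le2r_a/T,\qquad R_{i,k'}\ge r_a(1-1/T).
$$

All these indices are exceptional. Thus $Z$ is at most the number of exceptional indices, and Eq. (19) gives $EZ\le\epsilon N/16$.

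Since $f$ is 1-Lipschitz, changing one observation changes $Z$ by at most $3$. By McDiarmid's inequality, $Z\le\epsilon N/8$ except with probability at most $e^{-c\epsilon^2N}$.

On this event, suppose $o_A\le\epsilon N/8$ and every $n_a\le N/4$. Then $f(n_a)=\max(n_a-1,0)$, so the number of occupied cores is

$$
N-o_A-\sum_af(n_a)\ge N-3o_A-Z\ge(1-\epsilon/2)N.\qquad■
$$

## APPENDIX C. PROOF OF PROPOSITION 3

For (a) and (b), take Laplace densities $(\beta/2)e^{-\beta|x-\mu|}$ with $\beta\ge100$. Let their means be $0,1,\kappa$, with $\kappa\ge8$, and their weights be $(1-\alpha)/2,\ \alpha,\ (1-\alpha)/2$, with $\alpha\le1/3$. Then $\Delta/\sigma=\beta/\sqrt2$.

Let $A_0$ be any three centers within $1/10$ of the respective means, and put $t=\beta^{-1/2}$. On one of the intervals $[t,2t]$ and $[-2t,-t]$, the nearest center is at least $t$ away and the second nearest is at most $2$ away. By Eq. (4),

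$$
1-Q_\infty(A_0)\ge\tfrac16\,h(t/2)\big(e^{-\sqrt\beta}-e^{-2\sqrt\beta}\big)\ge e^{-C_2\sqrt\beta}, \tag{20}
$$

where $C_2$ depends only on $\theta$. Compare $A_0$ with the nontrivial set $A=\{0,\kappa\}$. A point within distance $y\le\kappa/2$ of $A$ has $1-s_A\le e^{\theta-\theta\kappa/(2y)}$.

For (a), take $y=2$ and $\sqrt\beta=\theta\kappa/(8C_2)$. Then

$$
1-Q_\infty(A)\le e^{\theta-\theta\kappa/4}+e^{-\beta}.
$$

For large $\kappa$, this is below the bound $e^{-\theta\kappa/8}$ in Eq. (20).

For (b), take $y=\sqrt{\kappa/\beta}$, so that

$$
1-Q_\infty(A)\le\alpha+e^{\theta-\theta\sqrt{\kappa\beta}/2}+e^{-\sqrt{\kappa\beta}}.
$$

Fix $\kappa$ with $\min(1,\theta/2)\sqrt\kappa\ge2C_2$, and set $\sqrt\beta=\log(1/\alpha)/(2C_2)$. The right side is then at most $(2+e^\theta)\alpha$. For small $\alpha$, this is below the bound $\sqrt\alpha$ in Eq. (20).

For (c), let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+1}$. Let $P_j$ be the law of $(1-Z)e_j+Ze_0$, where $Z$ has density proportional to $e^{-\beta|z|}$ on $[-2,2]$. Use equal weights. Then $\mu_j=e_j$, $\kappa=1$ and $\Delta/\sigma\ge\beta/\sqrt2$.

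Let $b=(1+\sqrt2)e_0$ and $A=M\cup\{b\}$. The point of component $j$ with $Z=z$ is at the same distance $D$ from every $e_k$ with $k\notin\{0,j\}$, and

$$
D^2=2z^2-2z+2,\qquad D_{e_j}^2=D^2+2(z-1),\qquad D_b^2=D^2-2(1+\sqrt2)(z-1).
$$

So $e_j$ is nearest for $z<1$ and $b$ is nearest for $z>1$. In particular, $A$ is nontrivial. Both $D$ and $D_b$ stay between positive absolute constants.

If $z=1-w$ with $w>0$, then $\rho=D_b/D\ge1+cw$. The new center can take the point only by beating the $m-1$ equidistant centers. Hence

$$
s_M-s_A\le\Pr\Big(\min_{k\ne j}\Lambda_k>\rho\Lambda_b\Big)=\frac{e^{-\theta(m-1)(\rho-1)}}{1+(m-1)\rho}\le\frac{e^{-c_2mw}}m.
$$

If $z=1+w$ with $w>0$, then $s_A\ge\Pr(\Lambda_b\le D/D_b)\ge c_3w$, while $s_M\le1/(m-1)$ by symmetry. Here $c_2$ and $c_3$ depend only on $\theta$.

Thus, for $1\le\beta\le c_2m/2$, the difference $Q_\infty(A)-Q_\infty(M)$ is at least a positive multiple of

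$$
\int_0^1\Big(c_3w-\frac1{m-1}\Big)e^{-\beta w}\,dw-\frac1m\int_0^3e^{-(c_2m-\beta)w}\,dw\ \ge\ \frac{c_3}{4\beta^2}-\frac3{m\beta}.
$$

This is positive when $\beta$ is a sufficiently small constant multiple of $m$ and $m$ is large. Since $M$ is the only possible choice of $A_0$, Eq. (11) fails. ■
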